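# An $\Omega(\sqrt{n/\Gamma})$ lower bound for infeasible-start interior-point methods with controlled steps and centering targets of spread $\Gamma$

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent note proves an $\Omega(\sqrt n)$ lower bound for infeasible-start primal-dual methods that use exact Newton directions with scalar centering. We extend it to vector-valued centering, and hence to directions with errors in the complementarity equation. Each target may be chosen with random bits and full knowledge of the data, provided its largest absolute entry is at most $\Gamma$ times its mean. We assume the usual residual condition along every step, but no neighborhood of the central path.

The instance is one explicit, rational, strictly feasible linear program, started from a centered point that dominates an optimum. A run with step lengths and residual fractions in $[0,1]$ and mean target $O(\mu)$ needs $\Omega(\sqrt{n/\Gamma})$ Newton calls to halve the gap. A run that instead obeys a safeguard on median complementarity needs $\Omega(\min\{n/\Gamma,\sqrt{n/\Gamma}\log(1/\varepsilon)\})$ calls to reduce it by a factor $\varepsilon$. The same program serves for every $\varepsilon$. For $\Gamma\ge2$ and $\varepsilon\le1/2$, a nonconstructive run matches both square-root bounds on every program with such a start.

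## 1 Main theorem and its scope

Let $A$ have full row rank, and take the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}. \tag{1}$$

Put $r_p=Ax-b$, $r_d=A^Ty+s-c$ and $\mu=x^Ts/n$. At a point with $x,s>0$, a *call* with target $w\in\mathbb R^n$ and residual fractions $\zeta_P,\zeta_D\in\mathbb R$ solves

$$A\Delta x=-\zeta_Pr_p,\qquad A^T\Delta y+\Delta s=-\zeta_Dr_d,\qquad s\circ\Delta x+x\circ\Delta s=w-x\circ s. \tag{2}$$

It is followed by the update

$$x^+=x+\alpha_P\Delta x,\qquad (y^+,s^+)=(y,s)+\alpha_D(\Delta y,\Delta s). \tag{3}$$

Targets, fractions and step lengths can be any functions of the data, the history and random bits. Let $\theta=\mathbf 1^Tw/n$. The target has *spread at most* $\Gamma$ if

$$\|w\|_\infty\le\Gamma\theta. \tag{4}$$

Zero and negative entries are permitted, as is $w=0$. An approximate direction that meets the first two equations of (2) is a call whose target absorbs the error.

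Following [1], we call a run *legal connected* if every point of the polygonal path through its iterates satisfies

$$x,s>0,\qquad \frac{\|(r_p,r_d)\|_2}{\|(r_p^0,r_d^0)\|_2}\le\frac{\mu}{\mu_0}. \tag{5}$$

Let $\operatorname{med}(v)$ be the $\lceil n/2\rceil$-th largest entry of $v$. Given $\Gamma,\kappa\ge1$, we distinguish three types of run.

**(a) Scalar targets.** Every call has $w=\theta\mathbf 1$. All scalar parameters are arbitrary real numbers.

**(b) Vector targets with a safeguard.** Every call satisfies (4) and

$$0\le\alpha_P\theta\le\kappa\operatorname{med}(x^+\circ s),\qquad 0\le\alpha_D\theta\le\kappa\operatorname{med}(x\circ s^+). \tag{6}$$

**(c) Vector targets with bounded parameters.** Every call satisfies (4), $\theta\le\kappa\mu$ and $\alpha_P,\alpha_D,\zeta_P,\zeta_D\in[0,1]$.

**Theorem 1.1** (One LP for all targets of bounded spread). *Let $\Gamma,\kappa\ge1$ and $\nu:=n/(\kappa\Gamma)\ge10^6$. Take the rational matrix $A$ and rational number $\lambda$ of Section 2, with $b=\lambda A\mathbf 1$ and $c=\lambda\mathbf 1$. Then both problems in (1) are strictly feasible, and some optimal triple has $x^*,s^*\le\mathbf 1$. The start $(\mathbf 1,0,\mathbf 1)$ has $\mu_0=1$, $r_p^0\ne0$ and $r_d^0\ne0$.*

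*For every $\varepsilon\in(0,1)$, a legal connected run of type (a) or (b) that reaches $\mu\le\varepsilon$ from this start makes*

$$K\ge\min\left\{\frac{\nu}{2\cdot10^5},\ \frac{\sqrt\nu}{2000}\log\frac1\varepsilon\right\} \tag{7}$$

*calls. For type (c), the same holds with $\log(1/\varepsilon)$ replaced by $\min\{\log(1/\varepsilon),1/10\}$.*

Type (a) with $\zeta_P=\zeta_D=1$ is the model of [1, Theorem 1.1]. Taking $\Gamma=\kappa=1$ recovers that bound up to absolute constants, with rational data that do not depend on $\varepsilon$. The new cases are (b) and (c). They include vector-valued centering and inexact directions, both left untreated in [1, Section 8.4].

Neither type confines the iterates to a neighborhood of the central path. Type (c) restricts only the parameters, and (6) places no bound on any individual product $x_is_i$. The loss of a factor $\sqrt\Gamma$ cannot be avoided.

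**Theorem 1.2** (A matching run). *Let $2\le\Gamma\le n$ and $\varepsilon\in(0,1)$. Suppose that (1) has an optimal triple with $x^*,s^*\le\mathbf 1$ and that $(\mathbf 1,0,\mathbf 1)$ is infeasible. Then some legal connected run from this point reaches $\mu\le\varepsilon$ within $28\sqrt{n/\Gamma}\log(2/\varepsilon)$ calls. The run is of both types (b) and (c), with $\kappa=10$.*

Fix $\kappa\ge10$, and let $2\le\Gamma\le n/(10^6\kappa)$ and $\log2\le\log(1/\varepsilon)\le\sqrt{n/\Gamma}$. In the worst case over such programs, the best run of type (b) therefore makes

$$\Theta\left(\sqrt{n/\Gamma}\,\log(1/\varepsilon)\right)$$

calls. The run in Theorem 1.2 builds its targets from exact central points. The model permits this, but we do not claim that it is an efficient algorithm.

## 2 The matrix and its layers

Set

$$B=16\kappa\Gamma,\qquad M=400B,\qquad k=\left\lfloor\frac n{4M}\right\rfloor,\qquad \ell=\left\lfloor\sqrt{\frac n{2M}}\right\rfloor,$$

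$$\phi=\frac1\ell,\qquad R=\frac{1-\phi}{1+\phi},\qquad \lambda=\frac{R^k}{n}.$$

The first $3k$ coordinates form $k$ *layers*, and layer $j$ has indices $j1,j2,j3$. The remaining $N=n-3k$ coordinates form the *tail*. There are $n_j=n-3j$ coordinates after layer $j$.

Put $M_j=\phi^2n_{j-1}-2$. Since $\nu\ge10^6$, we have $\ell\ge8$, $\ell-1\ge\sqrt\nu/150$, and

$$N\ge\frac{3n}4,\quad \frac{3k}N\le\frac1M,\quad \phi^2N\ge\frac{3M}2,\quad M_j\ge M,\quad k\ge\frac{\nu}{30000},\quad \log\frac1R\le\frac{300}{\sqrt\nu}. \tag{8}$$

For $0\le j\le k$, let $T_j(v)$ be the sum of the entries of $v$ after layer $j$, and let $t_j(v)=T_j(v)/n_j$. The tail mean $t_k(v)$ is written $\bar v$. Define the linear forms

$$z_0(x)=\frac{x_{11}-x_{12}}2,\qquad z_j(x)=\frac{x_{j3}-t_j(x)}{M_j},\qquad d_j(s)=s_{j2}-s_{j1}\qquad(1\le j\le k),$$

and let $d_{k+1}=0$. The rows of $A$ are the following $n-k-1$ forms:

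1. $\lceil\sqrt n\,\rceil\,(t_0-\phi z_0)$;
2. $x_{j1}+x_{j2}-2t_j-2z_j$ for $1\le j\le k$;
3. $x_{j1}-x_{j2}-2z_{j-1}$ for $2\le j\le k$;
4. the $N-1$ differences of consecutive tail coordinates.

Their coefficients are rational numbers of $O(\log n)$ bits.

Let $\mathcal P$ be the common kernel of all rows but the first. Its members are constant on the tail and satisfy

$$x_{j1}=t_j+z_j+z_{j-1},\quad x_{j2}=t_j+z_j-z_{j-1},\quad x_{j3}=t_j+M_jz_j,\quad t_{j-1}=t_j+\phi^2z_j. \tag{9}$$

The last identity follows by adding the first three. Read backwards from $j=k$, these equations parametrize $\mathcal P$ freely by $\bar x,z_0,\dots,z_k$. Thus $\dim\mathcal P=k+2$. Since $A\mathbf 1=\lceil\sqrt n\,\rceil e_1$, the matrix has full row rank and $\mathcal P=\mathbb R\mathbf 1\oplus\ker A$.

Let $\mathbf 1_j$ be the indicator of the coordinates after layer $j$. Put

$$h_0=\phi\mathbf 1+e_{11}-e_{12},\qquad h_j=e_{j1}+e_{j2}+M_je_{j3}-\phi^2\mathbf 1_{j-1}+e_{j+1,1}-e_{j+1,2}\quad(1\le j\le k),$$

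omitting the last two terms when $j=k$. For $j\ge1$, $t_i(h_j)$ equals $0$ if $i<j$ and $-\phi^2$ otherwise. Substitution gives $Ah_j=0$ and $z_i(h_j)=\delta_{ij}$ for $0\le i,j\le k$. Hence $h_0,\dots,h_k$ is a basis of $\ker A$.

This basis is orthogonal. Indeed, for $j\ge1$ the vector $h_j$ has zero sum and equal entries at $j1$ and $j2$. On its support, each earlier basis vector is a constant plus a multiple of $e_{j1}-e_{j2}$.

The space $\mathcal D=\mathbb R\mathbf 1\oplus\operatorname{range}A^T$ is the orthogonal complement of $h_1,\dots,h_k$. So $s\in\mathcal D$ exactly when

$$s_{j1}+s_{j2}+M_js_{j3}-\phi^2T_{j-1}(s)=d_{j+1}(s),\qquad1\le j\le k. \tag{10}$$

For $(x,s)\in\mathcal P\times\mathcal D$, define the baselines

$$a_P=t_0(x)-\phi z_0(x),\qquad a_D=\frac{h_0^Ts}{\phi n}=\frac{\phi T_0(s)-d_1(s)}{\phi n}. \tag{11}$$

Then $x-a_P\mathbf 1\in\ker A$ and $s-a_D\mathbf 1\in\operatorname{range}A^T$.

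Along any run, $r_p=(1-\lambda)\eta_PA\mathbf 1$ and $r_d=(1-\lambda)\eta_D\mathbf 1$. The factors $\eta_P,\eta_D$ start at $1$, and a call multiplies them by $1-\alpha_P\zeta_P$ and $1-\alpha_D\zeta_D$. All states $(x,s)$ and directions $(\Delta x,\Delta s)$ therefore lie in $\mathcal P\times\mathcal D$, and

$$a_P=\lambda+(1-\lambda)\eta_P,\qquad a_D=\lambda+(1-\lambda)\eta_D. \tag{12}$$

## 3 One call opens at most three layers

Normalize a positive state by its tail means: $\hat x=x/\bar x$ and $\hat s=s/\bar s$. For any pair $(x,s)$, we call $x_{j1},x_{j2},s_{j3}$ the *pinned* entries of layer $j$, and $s_{j1},s_{j2},x_{j3}$ its *free* entries. Each coordinate carries one entry of each kind.

A positive state in $\mathcal P\times\mathcal D$ is *closed beyond* $r$ if, in every layer $j>r$,

- the pinned entries of $(\hat x,\hat s)$ lie in $[1/2,3/2]$, and
- the free entries of $(\hat x,\hat s)$ are at most $B(1+2^{r-j})$.

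The first $r$ layers need only be positive. The start is closed beyond $0$, and the property persists when $r$ is increased. For $r<k$, the definition and (8)–(9) give

$$|z_r(\hat x)|\le\tfrac12,\qquad |d_{r+1}(\hat s)|\le\tfrac32B,\qquad \tfrac34\le t_r(\hat x),\,t_r(\hat s)\le1.01. \tag{13}$$

We first express a call with $x^+,s^+>0$ in normalized variables. Let $u_P=\overline{\Delta x}/\bar x$ and $u_D=\overline{\Delta s}/\bar s$. Both $x$ and $\Delta x$ are constant on the tail, so averaging (2) there gives $1+u_P+u_D=\bar w/(\bar x\bar s)$. For a scalar $\rho$, consider

$$(p,q)=\rho\big(\bar s(\Delta x-u_Px),\ \bar x(\Delta s-u_Ds)\big).$$

This pair lies in $\mathcal P\times\mathcal D$, has $\bar p=\bar q=0$, and satisfies

$$\hat s\circ p+\hat x\circ q=\rho\,(w-\bar w\,\hat x\circ\hat s). \tag{14}$$

The choice $\rho=\alpha_P/(\bar x^+\bar s)$ gives $p=\hat x^+-\hat x$; we call it the *primal pair*. The choice $\rho=\alpha_D/(\bar x\bar s^+)$ gives $q=\hat s^+-\hat s$; we call it the *dual pair*. The corresponding values of $\gamma=\rho\bar w$ are

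$$\gamma_P=\frac{\alpha_P\bar w}{\bar x^+\bar s},\qquad \gamma_D=\frac{\alpha_D\bar w}{\bar x\bar s^+}. \tag{15}$$

**Lemma 3.1** (Scalar targets). *Suppose $\hat x=\hat s=\mathbf 1$ on all layers $j>r$, $w=\theta\mathbf 1$, and $x^+,s^+>0$. Then $\hat x^+=\hat s^+=\mathbf 1$ on all layers $j>r+1$.*

*Proof.* For either pair, (14) gives $p+q=0$ on the layers after $r$. The tail sum of $p+q$ is also zero. For $j>r$, orthogonality then yields

$$0=h_j^T(p+q)=h_j^Tp=z_j(p)\|h_j\|_2^2.$$

By (9) and $\bar p=0$, the vector $p$ vanishes on the layers after $r+1$. So does $q$. ∎

A nonuniform target can disturb all layers at once, so this exact argument fails for vector targets. We use instead the fact that pinned entries respond only weakly to the other entries.

**Lemma 3.2** (Pinned entries move little). *Let $(p,q)\in\mathcal P\times\mathcal D$ have $\bar p=\bar q=0$. Suppose that for each $j>m$, all six entries in layer $j$ have absolute value at most $\omega_j$, where $\omega_{j+1}\le\omega_j\le2\omega_{j+1}$. Then, for $j>m$ and $i\ge j-1$,*

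$$|t_i(p)|,\ |t_i(q)|\le\frac{\omega_j}M,\qquad |z_j(p)|\le\frac{2\omega_j}M.$$

*The pinned entries in layer $j$ have absolute value at most $7\omega_j/M$ if $j>m+1$, and at most $7\omega_j/M+|z_m(p)|$ if $j=m+1$.*

*Proof.* The tail contributes nothing to $T_i$. At most $3k$ other entries contribute, each of size at most $\omega_j$. With (8), this bounds $t_i$ and then $z_j$.

By (9), $|p_{j1}|$ and $|p_{j2}|$ are at most $3\omega_j/M+|z_{j-1}(p)|$. If $j>m+1$, the last term is at most $4\omega_j/M$. Finally, (10) reads

$$q_{j3}=t_{j-1}(q)+\frac{2t_{j-1}(q)+d_{j+1}(q)-q_{j1}-q_{j2}}{M_j},$$

so $|q_{j3}|\le7\omega_j/M$. ∎

**Lemma 3.3** (Propagation for vector targets). *Let $(x,s)$ be closed beyond $r$. Suppose a call has $\|w\|_\infty\le2\Gamma\bar w$, $\gamma_P,\gamma_D\in[0,4\kappa]$ and $x^+,s^+>0$. Then $(x^+,s^+)$ is closed beyond $r+3$.*

*Proof.* We may assume $r+3<k$. Let $\hat w=w/\bar w$, with $\hat w=0$ if $w=0$. Let $(p,q)$ be either pair, with its value $\gamma$.

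Take a coordinate $i$ in a layer after $r$. Let $f$ and $g$ be its free and pinned entries in $(\hat x,\hat s)$, and let $\dot f$ and $\dot g$ be the matching entries of $(p,q)$. Since $g\ge1/2$, $f\le3B/2$ and $4\Gamma\le B/2$, equation (14) gives

$$\dot f=\gamma\Big(\frac{\hat w_i}g-f\Big)-\frac fg\,\dot g,\qquad |\dot f|\le2B\gamma+3B|\dot g|. \tag{16}$$

*Step 1: geometric decay.* Put $m=r$ for the primal pair and $m=r+1$ for the dual pair. Define

$$Z=\max\{1,|z_m(p)|\},\qquad \omega_j=\gamma+2^{m+1-j}Z\quad(j>m).$$

Let $C$ be the least number such that every entry of $(p,q)$ in each layer $j>m$ has absolute value at most $C\omega_j$. Lemma 3.2 bounds the pinned entries by $(1+7C/M)\omega_j$. Then (16) bounds the free entries by $(5B+21BC/M)\omega_j$. Hence $C\le5B+21C/400$, and so $C\le6B$.

Applying Lemma 3.2 again, we obtain, for $j>m$ and $i\ge j-1$,

$$|t_i(p)|,\ |t_i(q)|\le0.015\,\omega_j,\qquad |z_j(p)|\le0.03\,\omega_j. \tag{17}$$

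In the layers $j>m+1$ we also obtain

$$|\dot g|\le\omega_j/8. \tag{18}$$

*Step 2: positivity bounds $Z$.* For the primal pair, $\hat x^+=\hat x+p$ is positive. By (9),

$$|z_r(\hat x^+)|<t_{r+1}(\hat x^+)+z_{r+1}(\hat x^+).$$

At $\hat x$, the sum on the right is the mean of two pinned entries, so it is at most $3/2$. With (13) and (17), this gives

$$|z_r(p)|\le2+0.045(\gamma+Z).$$

For the dual pair, $\hat s^+=\hat s+q$ is positive. Equation (10) in layer $m$ can be written as

$$(1-\phi^2)(\hat s^+_{m1}+\hat s^+_{m2})+(M_m-\phi^2)\hat s^+_{m3}=\phi^2n_mt_m(\hat s^+)+d_{m+1}(\hat s^+).$$

Here $\phi^2n_m\le M_m+2\le2(M_m-\phi^2)$ and $M_m-\phi^2\ge M/2$. Dropping the first term and using (13), (17) and $C\le6B$, we find

$$\hat s^+_{m3}\le2\big(1.01+0.015(\gamma+Z)\big)+\frac2M\Big(\tfrac32B+12B(\gamma+Z)\Big)\le3+\gamma+Z.$$

Since $\hat s^+_{m3}>0$ and $0<\hat s_{m3}\le3/2$, it follows that $|q_{m3}|\le3+\gamma+Z$. Layer $m=r+1$ is covered by (16), so $|p_{m3}|\le9B+5B(\gamma+Z)$. Therefore

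$$|z_m(p)|\le\frac{|p_{m3}|+|t_m(p)|}M\le\frac{9+6(\gamma+Z)}{400}.$$

For both pairs we have shown $Z\le2+0.05(\gamma+Z)$, and hence $Z\le3+\gamma$. By (18),

$$|\dot g|\le\frac\gamma4+\frac32\,2^{r-j}\qquad\text{in every layer }j\ge r+3. \tag{19}$$

*Step 3: the new state.* Each entry of $\hat x^+$ is obtained from the primal pair, and each entry of $\hat s^+$ from the dual pair. For a free entry in a layer $j\ge r+3$, (16) and (19) give

$$f^+=f+\dot f\le\Big(1-\frac\gamma2\Big)f+4\Gamma\gamma+3f\,2^{r-j}.$$

If $\gamma\le2$, the first two terms form a convex combination of $f$ and $8\Gamma$. If $2<\gamma\le4\kappa$, their sum is at most $16\kappa\Gamma=B$. In both cases the sum is at most $B(1+2^{r-j})$. As $3f\le9B/2$, we get

$$f^+\le B(1+2^{r+3-j}),$$

which is the required bound on the free entries.

The new pinned entries in these layers are at most $5/2+\kappa$, by (19). Thus all entries of $(\hat x^+-\mathbf 1,\hat s^+-\mathbf 1)$ in the layers after $r+2$ have absolute value at most $2B$. This pair lies in $\mathcal P\times\mathcal D$ and has zero tail means. Lemma 3.2 with $\omega_j=2B$ bounds its pinned entries after layer $r+3$ by $14B/M<1/2$. ∎

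The proof uses no bound on the state or the direction in the first $r$ layers. This is why no neighborhood is needed. It also treats primal and dual positivity separately, so the two step lengths may be unrelated.

## 4 A two-sided certificate for closed states

**Lemma 4.1** (Gap and baselines). *If $(x,s)$ is closed beyond $r<k$, then $a_P,a_D>0$ and*

$$R^{r+1}\le\frac{\mu}{a_Pa_D}\le R^{-r-1},\qquad \max\Big\{\frac{a_P}{\bar x},\frac{a_D}{\bar s}\Big\}\le1.01\,R^{-r-1}. \tag{20}$$

*Proof.* Unless an argument is shown, $t_j,z_j$ are evaluated at $x$ and $T_j,d_j$ at $s$. Define

$$L_j=t_j-\phi|z_j|,\quad U_j=t_j+\phi|z_j|,\qquad L_j^*=\phi T_j-|d_{j+1}|,\quad U_j^*=\phi T_j+|d_{j+1}|.$$

Positivity in (9) gives $|z_{j-1}|<t_j+z_j$. Together with $t_{j-1}=t_j+\phi^2z_j$, this yields

$$L_{j-1}\ge(1-\phi)(t_j-\phi z_j)\ge(1-\phi)L_j,\qquad U_{j-1}\le(1+\phi)(t_j+\phi z_j)\le(1+\phi)U_j.$$

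On the dual side put $\sigma_j=s_{j1}+s_{j2}\ge|d_j|$. From (10) and $T_j=T_{j-1}-\sigma_j-s_{j3}$,

$$\begin{aligned}\phi T_j-d_{j+1}&=(1+\phi)(\phi T_{j-1}-\sigma_j)-(M_j+\phi)s_{j3},\\ \phi T_j+d_{j+1}&=(1-\phi)(\phi T_{j-1}+\sigma_j)+(M_j-\phi)s_{j3}.\end{aligned}$$

Hence $L_j^*\le(1+\phi)L_{j-1}^*$ and $U_j^*\ge(1-\phi)U_{j-1}^*$.

At index $r$, (8) and (13) give $|z_r|\le t_r$ and $|d_{r+1}|\le\phi^2N\bar s\le\phi^2T_r$. Iterating down to index $0$, we obtain

$$(1-\phi)^{r+1}t_r\le L_0\le U_0\le(1+\phi)^{r+1}t_r,$$

$$\frac{1-\phi}{(1+\phi)^r}\,\phi T_r\le L_0^*\le U_0^*\le\frac{1+\phi}{(1-\phi)^r}\,\phi T_r.$$

By (11), $a_P\in[L_0,U_0]$ and $\phi na_D\in[L_0^*,U_0^*]$. So both baselines are positive, and (13) gives the second part of (20).

Finally, expanding $(x-a_P\mathbf 1)^T(s-a_D\mathbf 1)=0$ gives

$$\frac{\mu}{a_Pa_D}=\frac{t_0(x)}{a_P}+\frac{t_0(s)}{a_D}-1=\frac12\left(\frac{t_0+\phi z_0}{t_0-\phi z_0}+\frac{\phi T_0+d_1}{\phi T_0-d_1}\right).$$

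Both $U_0/L_0$ and $U_0^*/L_0^*$ are at most $R^{-r-1}$. Each fraction in the parentheses therefore lies in $[R^{r+1},R^{-r-1}]$. ∎

## 5 Whole runs and feasible starts

This section applies both to the shift $\lambda=R^k/n$ and to $\lambda=1$, for which the start is feasible. Define

$$\varepsilon'=\begin{cases}\max\{\varepsilon,R^k\}&\text{for types (a) and (b)},\\ \max\{\varepsilon,R^k,9/10\}&\text{for type (c)}.\end{cases}$$

**Lemma 5.1** (The first crossing is closed). *Suppose a run of type (a), (b) or (c) has positive iterates and reaches $\mu\le\varepsilon$ in $K$ calls. If $R^{3K+3}>\varepsilon'$, then $3K<k$, and the first point of its polygonal path with $\mu=\varepsilon'$ is closed beyond $3K$.*

*Proof.* The inequality $3K<k$ follows from $\varepsilon'\ge R^k$. Cut the path at its first point with $\mu=\varepsilon'$. A point $(x(\tau),s(\tau))$ on a segment, $0\le\tau\le1$, is itself the result of a call, with step lengths $\tau\alpha_P$ and $\tau\alpha_D$. For type (a), Lemma 3.1 now proves the claim.

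For the other two types, (4) and (8) imply

$$|\bar w-\theta|\le\frac{3k}N(1+\Gamma)\theta\le\frac\theta3. \tag{21}$$

Thus $\|w\|_\infty\le2\Gamma\bar w$, and the numbers in (15) are nonnegative. To apply Lemma 3.3 inductively, it remains to bound them by $4\kappa$.

*Type (b).* At least $n/2-3k\ge N/3$ tail entries of $x^+\circ s$ are no smaller than its median. Its tail mean is $\bar x^+\bar s$, so $\bar x^+\bar s\ge\operatorname{med}(x^+\circ s)/3$. By (6) and (21), $\gamma_P\le4\kappa$. Shortening the step does not increase $\gamma_P$, because $\bar x(\tau)\ge\tau\bar x^+$. The argument for $\gamma_D$ is the same.

*Type (c).* Here $\eta_P,\eta_D\in[0,1]$, so $a_P,a_D\le1$ by (12). Consider any point of the cut path that is closed beyond some $r\le3K$. It has $\mu\ge9/10$, and $R^{r+1}>9/10$. Lemma 4.1 gives

$$\frac9{10}\le\mu\le R^{-r-1}\min\{a_P,a_D\}\le1.01\,R^{-2r-2}\min\{\bar x,\bar s\}\le\frac54\min\{\bar x,\bar s\}. \tag{22}$$

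Suppose a segment starts at a state $(x,s)$ that is closed beyond $r\le3K-3$. As long as $\bar x(\tau),\bar s(\tau)\ge1/2$, (21) and (22) bound both numbers in (15) by

$$\frac{(4/3)\kappa\mu}{(1/2)(4/5)\mu}<4\kappa.$$

For such $\tau$, the point $(x(\tau),s(\tau))$ is closed beyond $r+3$. By (22), its tail means are then at least $0.72$. There can therefore be no first value of $\tau$ at which one of them equals $1/2$. Lemma 3.3 applies on the whole segment, which completes the induction. ∎

**Lemma 5.2** (Counting calls). *If $K\ge1$ and $R^{3K+3}\le\varepsilon'$, then $K$ satisfies the bound of Theorem 1.1 for the relevant type.*

*Proof.* We have $6K\ge3K+3\ge\log(1/\varepsilon')/\log(1/R)$. Now use the last two estimates in (8), together with $\log(10/9)>1/10$. ∎

**Corollary 5.3** (Feasible start). *For $b=A\mathbf 1$ and $c=\mathbf 1$, the call bounds of Theorem 1.1 hold for all runs of types (a), (b) and (c) that start at $(\mathbf 1,0,\mathbf 1)$ and have positive iterates.*

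*Proof.* Here $a_P=a_D=1$. If $R^{3K+3}>\varepsilon'$, Lemmas 5.1 and 4.1 would give $\varepsilon'\ge R^{3K+1}$, a contradiction. So Lemma 5.2 applies. ∎

## 6 The infeasible start: proof of Theorem 1.1

Now let $\lambda=R^k/n$. The point $(\lambda\mathbf 1,0,\lambda\mathbf 1)$ is strictly feasible, so optimal triples exist. Any of them satisfies $(x^*-\lambda\mathbf 1)^T(s^*-\lambda\mathbf 1)=0$. By complementarity,

$$\mathbf 1^Tx^*+\mathbf 1^Ts^*=n\lambda\le1,$$

which proves domination. The initial residuals $(1-\lambda)A\mathbf 1$ and $(1-\lambda)\mathbf 1$ are nonzero.

Let $\chi=\lceil\sqrt n\,\rceil/\sqrt n$, so that $1\le\chi\le1+\phi\le R^{-1}$. On $\mathbb R^2$ use the norm

$$\|(\xi_1,\xi_2)\|_\chi=\left(\frac{\chi^2\xi_1^2+\xi_2^2}{\chi^2+1}\right)^{1/2}.$$

It satisfies $\|(1,1)\|_\chi=1$ and $\xi_1\xi_2\le\chi\|(\xi_1,\xi_2)\|_\chi^2$. Condition (5) says that $\|(\eta_P,\eta_D)\|_\chi\le\mu$. By (12) and the triangle inequality, every point of a legal connected run has

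$$a_Pa_D\le R^{-1}(\lambda+\mu)^2. \tag{23}$$

Suppose such a run reaches $\mu\le\varepsilon$ in $K$ calls, with $R^{3K+3}>\varepsilon'$. Take the crossing point given by Lemma 5.1. Since $\lambda\le\varepsilon'/n\le\phi\varepsilon'$ and $(1+\phi)^2\le R^{-1}$, Lemma 4.1 and (23) yield

$$\varepsilon'\le R^{-3K-1}a_Pa_D\le R^{-3K-3}(\varepsilon')^2.$$

This contradicts $R^{3K+3}>\varepsilon'$. Hence $R^{3K+3}\le\varepsilon'$. As $\varepsilon<\mu_0$ forces $K\ge1$, Lemma 5.2 gives the stated bounds.

The data depend only on $n$ and $\kappa\Gamma$. The bounds therefore hold on the same LP for every accuracy, every method and every outcome of its random bits. ∎

## 7 Chords between central points: proof of Theorem 1.2

For $\eta\in(0,1]$, the program with data $b+\eta r_p^0$ and $c+\eta r_d^0$ is strictly feasible at $(1-\eta)(x^*,y^*,s^*)+\eta(\mathbf 1,0,\mathbf 1)$. For each $\mu>0$ it therefore has a unique central point with $x\circ s=\mu\mathbf 1$. This point depends continuously on $(\eta,\mu)$, by the implicit function theorem. The start corresponds to $(\eta,\mu)=(1,1)$.

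Consider the chord from the point $(x,s)$ at $(\eta,\mu)$ to the point $(x',s')$ at $((1-\zeta)\eta,\mu')$, where $0\le\zeta<1$. It is a call with unit steps, $\zeta_P=\zeta_D=\zeta$, and target

$$w=x'\circ s+x\circ s'-\mu\mathbf 1.$$

Since $(x_i's_i)(x_is_i')=\mu\mu'$, we have $x_i's_i+x_is_i'\ge2\sqrt{\mu\mu'}$. Hence all products along the chord are at least $\min\{\mu,\mu'\}$. Also $w_i\ge w_{\min}:=2\sqrt{\mu\mu'}-\mu$, and

$$0\le E:=\sum_i(w_i-w_{\min})=n(\sqrt\mu-\sqrt{\mu'})^2-\Delta x^T\Delta s. \tag{24}$$

Put $\delta=\frac14\sqrt{\Gamma/n}\le\frac14$. Call the chord *short* if

$$|\mu'-\mu|\le\delta\mu,\qquad \Delta x^T\Delta s\ge-n\delta^2\mu.$$

A short chord has $E\le2n\delta^2\mu=\Gamma\mu/8$ and

$$\mu/2\le w_{\min}\le\theta=\mu'-\Delta x^T\Delta s/n\le3\mu/2.$$

Thus $\|w\|_\infty\le\theta+E\le\Gamma\theta$, and the call is of type (c).

The mean of $x\circ s'$ is at most $\theta+\mu\le5\mu/2$, so more than half of its entries are at most $5\mu$. At those indices $x_i's_i\ge\mu'/5\ge\theta/10$. The same argument applies with the two mixed products exchanged. Hence (6) holds with $\kappa=10$.

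*First phase.* Keep $\eta=1$ and raise $\mu$ from $1$ to $2$. Here $\Delta x^T\Delta s=0$, so $\lceil1/\delta\rceil$ short chords suffice. They satisfy (5).

*Second phase.* Keep $\mu=2\eta$ at the iterates, so that $\mu'=(1-\zeta)\mu$. A short chord satisfies (5), because $\mu'\ge3\mu/4\ge\eta$. Define

$$\psi=\frac{x^Ts^*+s^Tx^*}{n\mu}\ge0.$$

At the beginning of this phase, $(x-\mathbf 1)^T(s-\mathbf 1)=0$ gives $\mathbf 1^Tx+\mathbf 1^Ts=3n$. Domination then gives $\psi\le3/2$.

The vector $x'-(1-\zeta)x-\zeta x^*$ lies in $\ker A$, and $s'-(1-\zeta)s-\zeta s^*$ lies in $\operatorname{range}A^T$. Expanding their inner product and dividing by $1-\zeta$, we obtain

$$\Delta x^T\Delta s=n\mu\zeta(\psi'-\psi). \tag{25}$$

By (24), the left side is at most $n\mu\zeta^2$. So $\psi'\le\psi+\zeta$.

Take $\zeta=\delta$ if this gives $\psi'\ge\psi-\delta$. Otherwise use continuity to choose $\zeta\in(0,\delta)$ with $\psi'=\psi-\delta$. By (25), either choice gives a short chord.

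After $F=\lceil\delta^{-1}\log(2/\varepsilon)\rceil$ chords of the first kind, $\mu\le\varepsilon$. Each of them raises $\psi$ by at most $\delta$, so there are at most $F+3/(2\delta)$ chords of the second kind. The total number of calls is at most

$$\Big\lceil\frac1\delta\Big\rceil+2F+\frac3{2\delta}\le\frac7\delta\log\frac2\varepsilon=28\sqrt{\frac n\Gamma}\,\log\frac2\varepsilon.\qquad∎$$

## 8 Consequences and limits of the result

### 8.1 Inexact directions and changing weights

The iterative-solver methods of [3, 4] move the solver error into the complementarity equation. Consider directions of this kind, with $\zeta_P=\zeta_D=1$ and

$$s\circ\Delta x+x\circ\Delta s=\sigma\mu\mathbf 1-x\circ s+e,\qquad \sigma\in[0,1],\qquad \|e\|_\infty\le\sigma\mu/2.$$

Their targets have spread at most $3$ and mean at most $3\mu/2$. With steps in $[0,1]$, a legal connected run is of type (c), so it needs $\Omega(\sqrt n)$ calls to halve the gap. This holds even if every error vector is chosen to help the method.

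Suppose in addition that $x^+\ge\beta_1x$, $s^+\ge\beta_1s$ and $\operatorname{med}(x\circ s)\ge\beta_2\mu$, for fixed $\beta_1,\beta_2\in(0,1)$. Then (6) holds with $\kappa=3/(2\beta_1\beta_2)$, and the bound becomes $\Omega(\min\{n,\sqrt n\log(1/\varepsilon)\})$.

The same conclusions hold for targets $w=\sigma\mu\pi$, where $\pi\ge0$ is a weight vector with mean $1$ and bounded entries. The weights may be recomputed by any rule before each call. Work spent on choosing a target, including additional linear solves, is not counted in $K$.

### 8.2 Other norms for the error

Fix $\kappa\ge10$, $\Gamma\ge2$ and $1\le p\le\infty$. Replace (4) by $\|w-\theta\mathbf 1\|_p\le\Gamma\theta$. This implies spread at most $\Gamma+1$, so Theorem 1.1 applies with that parameter. The chords of Section 7 satisfy

$$\|w-\theta\mathbf 1\|_1\le2E\le\Gamma\theta,$$

so Theorem 1.2 applies too. The tight order found in Section 1 is thus the same for every $p$.

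For example, allow Euclidean errors as large as the scalar target itself: $\|w-\theta\mathbf 1\|_2\le\sqrt n\,\theta$. For safeguarded legal connected runs, the worst-case count is then $\Theta(n^{1/4}\log(1/\varepsilon))$ in the range $\log2\le\log(1/\varepsilon)\le n^{1/4}$.

### 8.3 What is left unproved

Some restriction on the steps must accompany (4). From a feasible start $x=s=\mathbf 1$, the target $w=\mathbf 1+(x'+s'-2\cdot\mathbf 1)/\alpha$ with both steps equal to $\alpha$ reaches any strictly feasible $(x',s')$. Its spread tends to $1$ as $\alpha\to\infty$.

We do not know whether the factor $\log(1/\varepsilon)$ persists for type (c). We also make no optimality claim for the dependence on $\kappa$ or for the cap of order $n/\Gamma$. A run must keep a single type throughout.

Errors that move the residuals off their initial rays are not covered. Neither are reformulations of the LP, or updates that cannot be written as calls of the stated types. The constants have not been optimized, and for scalar targets those of [1] are much better.

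## 9 Relation to earlier work

The closest result is [1], which continues the line of the $\Omega(n^{1/3})$ long-step bound of Todd and Ye [2]. We take from [1] the notion of a legal connected run, the coupling of coordinates to suffix means, the form of the two-sided certificate, and the small shift with its crossing argument. Its invariant requires exactly equal values on all unexposed coordinates. The new ingredients here are the layers with pinned and free entries, and Lemma 3.3, which replaces that equality by an estimate that tolerates nonuniform targets.

Step 1 of Lemma 3.3 is in the spirit of decay estimates for inverses of band matrices [5]. The lemma plays a role similar to that of robust zero-chains in oracle lower bounds [6], although nothing about our instance is hidden from the method.

Lower bounds based on the shape of the central path, such as [7, 8, 9], allow general directions but require the trajectory to stay near that path. Theorem 1.1 restricts the targets and steps instead. Vector targets were developed systematically in [10], and adaptively chosen weights are central to [11].

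The two-parameter family of centers in Section 7 is the surface studied in [12]. The orthogonality behind (24) is a standard way to compare central points; see [13, 14]. The recent method of Jiang, Kyng and Zöcklein [15] takes only $O(\log(n/\varepsilon))$ long steps, each of which solves a nonlinear equation. Those steps are not subject to (4), so there is no conflict with Theorem 1.1.
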